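# A Short Convergence Proof for a General Composite Algorithm for Equilibrium Problems and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Wangkeeree, Kamraksa, and Wangkeeree (2011) for a general equilibrium problem and a finite family of asymptotically nonexpansive mappings. The proof rests on one recursive estimate and one weakly convergent subsequence. It needs no asymptotic regularity, no case distinction, and no auxiliary lemma on real sequences. It also shows that their summability hypothesis on the cyclically ordered powers of the mappings can be weakened to pointwise convergence, and that their hypotheses on cyclic products and on the increments of the weights can be omitted.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$. Following Goebel and Kirk [1], we call $S:C\to C$ *asymptotically nonexpansive* if each power $S^p$ is $(1+k_p)$-Lipschitz, where $0\le k_p\to0$. We write $\mathrm{Fix}(S)$ for its fixed point set.

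Given positive constants $\alpha,\delta,\lambda$, we call $A:C\to H$ *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. We call $F:C\to H$ *$\delta$-strongly monotone and $\lambda$-strictly pseudocontractive* if, for all $x,y\in C$,

$$\delta\|x-y\|^2\le\langle Fx-Fy,x-y\rangle\le\|x-y\|^2-\lambda\|(I-F)x-(I-F)y\|^2. \tag{1.1}$$

For a bifunction $\phi:C\times C\to\mathbb R$, the *general equilibrium problem* asks for a point of

$$\mathrm{EP}=\{z\in C:\ \phi(z,y)+\langle Az,y-z\rangle\ge0,\ \forall y\in C\}. \tag{1.2}$$

The case $A=0$ is the equilibrium problem of Blum and Oettli [2], and the case $\phi=0$ is a variational inequality.

Combettes and Hirstoaga [3] treated equilibrium problems by iterating resolvents. For fixed point problems, Moudafi [4] introduced the viscosity method, which Marino and Xu [5] extended by inserting a strongly positive operator. In 2010, Yao and Liou [6] averaged a resolvent step with a projected viscosity step for one nonexpansive mapping.

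In 2011, Wangkeeree, Kamraksa, and Wangkeeree [7] carried this construction over to asymptotically nonexpansive mappings $S_1,\dots,S_N:C\to C$. Suppose that $S_i^p$ is $(1+k_p^i)$-Lipschitz, with $0\le k_p^i\to0$ as $p\to\infty$. Write each $n\ge1$ as $n=(p(n)-1)N+i(n)$ with $1\le i(n)\le N$, and put

$$h_n=\max_{1\le i\le N}k^i_{p(n)}\quad(n\ge1),\qquad T_n=S_{i(n+1)}^{p(n+1)}\quad(n\ge0). \tag{1.3}$$

Thus $T_n$ is $(1+h_{n+1})$-Lipschitz. Starting from any $x_0\in C$, their algorithm is

$$\begin{gathered}
u_n\in C,\qquad \phi(u_n,y)+\langle Ax_n,y-u_n\rangle+\frac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T_nx_n,\\
x_{n+1}=\mu_nP_Cy_n+(1-\mu_n)u_n,\quad n\ge0,
\end{gathered} \tag{1.4}$$

where $f$ is a contraction and $P_C$ is the metric projection. Under the hypotheses recalled in Corollary 3.3, they showed that $\{x_n\}$ converges strongly to the solution of a variational inequality over $\mathrm{EP}\cap\bigcap_i\mathrm{Fix}(S_i)$.

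Their proof takes more than fifty numbered formulas. It shows in turn that $x_{n+1}-x_n$, $Ax_n-Az$ (for a common solution $z$), $x_n-u_n$, and the residuals of the cyclic products of the $S_i$ tend to zero. It also uses the demiclosedness principle for asymptotically nonexpansive mappings, a Minty-type argument for $\phi$, and two applications of Xu's lemma [8].

A different line of work avoids proving $x_{n+1}-x_n\to0$ first. Maingé [9] distinguished two cases, according to whether the distance to the solution is eventually monotone. Saejung and Yotkaew [10] and He and Yang [11] packaged this argument as lemmas on real sequences; see [12, Lemma 3.1] for a recent relative. General convergence theorems for sequences of strongly quasinonexpansive type appear in [13, 14].

The results in this line closest to (1.4) are those of Garcia Falset et al. [15, Theorem 3] and Aoyama [16, Theorem 5.1]. They cover Halpern's iteration for convex combinations of a nonexpansive and a strongly quasinonexpansive mapping, and Aoyama's proof is a reduction to the main theorem of [13]. These results do not apply to (1.4) as they stand, since $T_n$ need not be quasinonexpansive and the viscosity term lies inside a projection.

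In this paper, we prove the theorem of [7] directly, by means of two observations.

(I) The summability hypothesis of [7] makes $\{T_n\}$ converge pointwise to a nonexpansive mapping with fixed point set $\bigcap_i\mathrm{Fix}(S_i)$. This removes the cyclic products and the theory of asymptotically nonexpansive mappings from the proof.

(II) Whenever $\|x_n-x^*\|^2-\varepsilon$ fails to contract, where $x^*$ is the intended limit, the single inequality (3.7) holds. Infinitely many such failures would produce a common solution that violates the variational inequality defining $x^*$. This replaces asymptotic regularity, the two cases, and the sequence lemmas.

The individual tools are known. Estimates such as (3.3) and (3.4) are standard for viscosity methods [5, 8], and identity (2.3) is used as in [16, Lemma 5.4]. Looking only at indices where descent fails is Maingé's idea. Observation (II) is an $\varepsilon$-form of the device of weighing the residual against the step size, known from split fixed point problems; compare [17, 18]. Our contribution is reduction (I) for this algorithm and the resulting short, self-contained proof.

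## 2. Preliminaries

The metric projection $P_K$ onto a nonempty, closed, convex set $K\subset H$ is nonexpansive, and

$$z=P_Kw\iff z\in K\ \text{ and }\ \langle w-z,x-z\rangle\le0,\quad\forall x\in K. \tag{2.1}$$

For $a,b\in H$ and $t\in[0,1]$, expanding the squares gives

$$\|a\|^2\le\|a-b\|^2+2\langle b,a\rangle, \tag{2.2}$$

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2. \tag{2.3}$$

The bifunction is subject to the usual conditions, for all $x,y,z\in C$:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for each $r>0$ and $w\in H$ there is $u\in C$ with $\phi(u,y)+r^{-1}\langle y-u,u-w\rangle\ge0$ for all $y\in C$; see [2] and [3, Lemma 2.12]. Taking $w=x-rAx$, we obtain for each $x\in C$ a solution $u\in C$ of

$$\phi(u,y)+\langle Ax,y-u\rangle+\frac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C. \tag{2.4}$$

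This says exactly that (1.4) is defined for every starting point. It is the only result we quote beyond elementary Hilbert space theory and Banach's contraction principle.

The next two lemmas are versions of standard facts: the averagedness of a forward–backward step, and Browder's demiclosedness principle, proved by Opial's argument (see [19, 20]). We prove both.

**Lemma 2.1.** *Let $\phi$ satisfy (A1)–(A4), let $A$ be $\alpha$-inverse strongly monotone, and let $0<r<2\alpha$. Then (2.4) has a unique solution $u=Ux$, and $\mathrm{Fix}(U)=\mathrm{EP}$. Moreover, with $c=1-r/(2\alpha)>0$,*

$$\|Ux-Ux'\|^2\le\|x-x'\|^2-c\|(x-Ux)-(x'-Ux')\|^2,\quad\forall x,x'\in C. \tag{2.5}$$

*Proof.* Let $u,u'$ be solutions for $x,x'$, and put $b=(x-x')-(u-u')$ and $e=Ax-Ax'$. Test the two inequalities with $y=u'$ and $y=u$, respectively, and add. By (A2), $\langle b-re,u-u'\rangle\ge0$. Hence

$$\begin{aligned}
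\|x-x'\|^2-\|u-u'\|^2-\|b\|^2&=2\langle b,u-u'\rangle\ge2r\langle e,x-x'-b\rangle\\
&\ge2r\alpha\|e\|^2-2r\|e\|\|b\|\ge-\frac r{2\alpha}\|b\|^2.
\end{aligned}$$

This gives uniqueness (take $x=x'$) and (2.5). Finally, $u=x$ solves (2.4) exactly when $x\in\mathrm{EP}$. □

**Lemma 2.2.** *Let $V_n:C\to C$ be $L_n$-Lipschitz, where $L_n\to1$, and suppose that $V_nx\to Vx$ for each $x\in C$. Then $\mathrm{Fix}(V)$ is closed and convex. If $w_n\in C$, $w_n\rightharpoonup w$, and $w_n-V_nw_n\to0$, then $w\in\mathrm{Fix}(V)$.*

*Proof.* For $y\in C$, the function $\ell_y(x)=\|x-Vy\|^2-\|x-y\|^2$ is continuous and affine. Since $V$ is nonexpansive and $\ell_x(x)=\|x-Vx\|^2$,

$$\mathrm{Fix}(V)=\{x\in C:\ \ell_y(x)\le0,\ \forall y\in C\},$$

which is closed and convex. For the second assertion, $w\in C$ and $\{w_n\}$ is bounded, so

$$\|w_n-Vw\|\le\|w_n-V_nw_n\|+L_n\|w_n-w\|+\|V_nw-Vw\|=\|w_n-w\|+o(1).$$

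Therefore $\|w-Vw\|^2=\ell_w(w)=\lim_n\ell_w(w_n)\le0$. □

## 3. Main Results

We state the theorem with the hypotheses that the proof uses. The theorem of [7] is the special case recorded in Corollary 3.3.

**Theorem 3.1.** *Let $S_1,\dots,S_N:C\to C$ be asymptotically nonexpansive, with $h_n$ and $T_n$ as in (1.3), and put $\Gamma=\bigcap_{i=1}^N\mathrm{Fix}(S_i)$. Let $\phi$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $0<r<2\alpha$, and suppose that $\Omega=\mathrm{EP}\cap\Gamma\ne\emptyset$. Let $F:C\to H$ satisfy (1.1) with $\delta+\lambda>1$, let $f:C\to H$ be a $\rho$-contraction, and let $\gamma>0$ satisfy $\gamma\rho<1-\sqrt{(1-\delta)/\lambda}$. Let $\{\alpha_n\},\{\mu_n\}\subset[0,1]$, and assume that*

(C1) *$\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $h_{n+1}=o(\alpha_n)$;*

(C2) *$0<\liminf_n\mu_n\le\limsup_n\mu_n<1$;*

(C3) *$\{T_nx\}$ converges strongly for each $x\in C$.*

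*Then, for every $x_0\in C$, the sequence $\{x_n\}$ defined by (1.4) converges strongly to the unique $x^*\in\Omega$ satisfying*

$$\langle(F-\gamma f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{3.1}$$

*Equivalently, $x^*=P_\Omega(I-F+\gamma f)x^*$.*

*Proof.* **First, we construct $x^*$.** Put $Tx=\lim_nT_nx$. For each $i$, the powers $S_i^p$ form a subsequence of $\{T_n\}$. Thus $Tx=x$ implies $S_i^px\to x$, and then $S_ix=\lim_pS_i^{p+1}x=x$ by continuity. Conversely, $T$ fixes every point of $\Gamma$. Hence $\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(U)$. This set is closed and convex by Lemma 2.2, applied with $V_n=T_n$ and with $V_n=U$.

By (1.1), $G=I-F$ is Lipschitz with constant $\kappa=\sqrt{(1-\delta)/\lambda}$. Since $\kappa+\gamma\rho<1$, the mapping $P_\Omega(G+\gamma f)$ is a contraction of $C$. By (2.1), its unique fixed point $x^*$ is the unique solution of (3.1). With $g=\gamma f(x^*)-Fx^*$, this reads

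$$\langle g,x-x^*\rangle\le0,\quad\forall x\in\Omega. \tag{3.2}$$

**Next, we estimate one step.** Put $\tau=(1-\kappa-\gamma\rho)/2\in(0,1/2]$. By (C1), we may restrict attention to $n$ so large that $h_{n+1}\le\tau\alpha_n$. We have $T_nx^*=x^*$ and

$$y_n-x^*-\alpha_ng=\alpha_n\gamma\big(f(x_n)-f(x^*)\big)+(1-\alpha_n)(T_nx_n-x^*)+\alpha_n(GT_nx_n-Gx^*).$$

Since $\alpha_n\gamma\rho+(1-\alpha_n+\alpha_n\kappa)(1+h_{n+1})\le1-2\tau\alpha_n+h_{n+1}$, it follows that

$$\|y_n-x^*-\alpha_ng\|\le(1-\tau\alpha_n)\|x_n-x^*\|. \tag{3.3}$$

By (3.3) and (2.5), both $y_n$ and $u_n=Ux_n$ lie within distance $\max\{\|x_n-x^*\|,\|g\|/\tau\}$ of $x^*$. So do $v_n=P_Cy_n$ and $x_{n+1}$. By induction $\{x_n\}$ is bounded, and so are $\{y_n\}$ and $\{T_nx_n\}$.

Write $a_n=\|x_n-x^*\|^2$ and $\beta_n=\mu_n\alpha_n$. From (2.2), (3.3), and (2.5),

$$\begin{aligned}
\|v_n-x^*\|^2&\le\|y_n-x^*\|^2\le(1-\tau\alpha_n)a_n+2\alpha_n\langle g,y_n-x^*\rangle,\\
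\|u_n-x^*\|^2&\le a_n-c\|x_n-u_n\|^2.
\end{aligned} \tag{3.4}$$

Applying (2.3) to $x_{n+1}-x^*=\mu_n(v_n-x^*)+(1-\mu_n)(u_n-x^*)$ gives

$$a_{n+1}\le(1-\tau\beta_n)a_n+2\beta_n\langle g,y_n-x^*\rangle-d_n, \tag{3.5}$$

where $d_n=(1-\mu_n)\big(c\|x_n-u_n\|^2+\mu_n\|v_n-u_n\|^2\big)\ge0$.

**Finally, we show that $a_n\to0$.** Fix $\varepsilon>0$. We claim that, for all large $n$,

$$a_{n+1}-\varepsilon\le(1-\tau\beta_n)(a_n-\varepsilon). \tag{3.6}$$

Otherwise (3.6) fails along a subsequence, which we may choose so that $x_n\rightharpoonup w$. Along this subsequence, (3.5) yields

$$d_n+\tau\varepsilon\beta_n<2\beta_n\langle g,y_n-x^*\rangle. \tag{3.7}$$

The right side tends to $0$, so $d_n\to0$. By (C2), $x_n-u_n\to0$ and $v_n-u_n\to0$. Also, since $T_nx_n\in C$ and $f,F$ are Lipschitz,

$$\|v_n-T_nx_n\|\le\|y_n-T_nx_n\|=\alpha_n\|\gamma f(x_n)-FT_nx_n\|\to0.$$

Thus $x_n-Ux_n$, $x_n-T_nx_n$, and $x_n-y_n$ all tend to $0$ along the subsequence. Hence $y_n\rightharpoonup w$ along it, and $w\in\Omega$ by Lemma 2.2. But (3.7) also forces $\beta_n>0$ and $\langle g,y_n-x^*\rangle>\tau\varepsilon/2$. So $\langle g,w-x^*\rangle\ge\tau\varepsilon/2$, contrary to (3.2).

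Therefore (3.6) holds from some index $m$ on. Since $\sum_n\beta_n=\infty$,

$$a_n-\varepsilon\le(a_m-\varepsilon)\prod_{j=m}^{n-1}(1-\tau\beta_j)\longrightarrow0.$$

As $\varepsilon>0$ was arbitrary, $x_n\to x^*$. □

The parameters in Theorem 3.1 may oscillate.

**Example 3.2.** Suppose that $nh_n\to0$, and take $\alpha_n=(2+(-1)^n)/(n+3)$ and $\mu_n=(2+(-1)^n)/4$. Then (C1) and (C2) hold, although $\alpha_{n+1}/\alpha_n\not\to1$ and $(\mu_{n+1}-\mu_n)/\alpha_{n+1}$ is unbounded.

**Corollary 3.3** ([7, Theorem 3.1]). *The conclusion of Theorem 3.1 holds when (C1)–(C3) are replaced by the following hypotheses:*

(i) *$\alpha_n\to0$, $\alpha_{n+1}/\alpha_n\to1$, $\sum_n\alpha_n=\infty$, and $h_n/\alpha_n\to0$;*

(ii) *$0<\liminf_n\mu_n\le\limsup_n\mu_n<1$ and $(\mu_{n+1}-\mu_n)/\alpha_{n+1}\to0$;*

(iii) *$\sum_{n\ge1}\sup_{z\in B}\big\|S_{i(n+1)}^{p(n+1)}z-S_{i(n)}^{p(n)}z\big\|<\infty$ for every bounded $B\subset C$;*

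(iv) *$\Gamma=\mathrm{Fix}(S_NS_{N-1}\cdots S_1)=\mathrm{Fix}(S_1S_N\cdots S_2)=\cdots=\mathrm{Fix}(S_{N-1}\cdots S_1S_N)$.*

*Proof.* By (i), $h_{n+1}/\alpha_n=(h_{n+1}/\alpha_{n+1})(\alpha_{n+1}/\alpha_n)\to0$, so (C1) holds. Condition (C2) is part of (ii). Taking $B=\{x\}$ in (iii) shows that $\{T_nx\}$ is a Cauchy sequence, which gives (C3). □

**Remark 3.4.** Hypothesis (iv) and the second half of (ii) were not used, and $\alpha_{n+1}/\alpha_n\to1$ served only to shift an index. Condition (C3), and hence also (iii), is restrictive. Indeed, if $S_ix=x$ for one $i$, then $Tx=\lim_pS_i^px=x$, so $x\in\Gamma$. Both here and in [7, Theorem 3.1], the mappings $S_i$ therefore all have the same fixed point set.

**Remark 3.5.** The proof uses only three properties of the mappings $T_n:C\to C$. They are $(1+h_{n+1})$-Lipschitz, they fix each point of $\Gamma$, and they converge pointwise to a mapping with fixed point set $\Gamma$. It therefore also applies to $T_n\equiv S$ for a nonexpansive $S$, with $h_n=0$ and $\Gamma=\mathrm{Fix}(S)$. Taking $F=I$ and $\gamma=1$ recovers the theorem of Yao and Liou [6, Theorem 3.7], with $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and (C2) as the only conditions on the two parameter sequences.
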